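# Data Assimilation with Surrogate Models That Are Accurate Only in Mean Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning surrogates are trained and validated in mean square, yet existing long-time guarantees for filtering with them require uniform accuracy. This paper removes that requirement. We show that a restarted version of 3DVar keeps the error bound of Adrian, Sanz-Alonso, and Willett for every measurable surrogate with small mean-square error on a test distribution fixed before training. Their uniform contraction hypothesis is also relaxed to contraction on average. The bound gains a factor $\sqrt d$, where $d$ is the unobserved dimension, and this is nearly optimal: over all filters and all test distributions, the best factor is $\sqrt d\,e^{-\Theta(\log^* d)}$. Unmodified 3DVar also admits a mean-square guarantee when the surrogate error is Lipschitz, but its constant is necessarily exponential in $d$.

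## 1 Introduction

Learned forecast models such as FourCastNet [Pathak et al., 2022] cost far less to evaluate than numerical weather prediction codes. This makes them attractive for data assimilation, where a forecast is needed whenever observations arrive.

Adrian et al. [2024] gave a theoretical basis for this use. Suppose that the 3DVar update with the true dynamics contracts by a factor $\lambda<1$, that the observation noise has size $\gamma$, and that the unobserved part of the surrogate error is at most $\varepsilon$ at every state. Their Theorem 1 bounds the long-time filtering error by a multiple of $(\gamma+\varepsilon)/(1-\lambda)$.

Training and validation, however, control only an average of the error over a data set. The difference matters because a filter feeds its own output back into the surrogate. A small error can move the analysis to a state unlike the data, and the next forecast may then be arbitrarily poor. Over an infinite horizon, even very rare events of this kind must be accounted for.

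In this work, we ask (1) whether a mean-square test error can replace the uniform error without losing the linear rate, (2) what the replacement must cost in high dimension, and (3) whether 3DVar has to be changed to achieve it.

## 2 Contributions

We weaken both the accuracy hypothesis and the contraction hypothesis in Theorem 1 of Adrian et al. [2024]. Specifically, we:

1. Prove their error bound under a mean-square condition on the surrogate and an averaged contraction condition on the true dynamics (Theorem 1). The surrogate need not be continuous, bounded, or stable. The filter consists of $O(\log\log(1/\varepsilon))$ copies of 3DVar.
2. Determine the best possible dependence on dimension over all filters and test distributions (Theorem 2). The model error term in Theorem 1 is optimal in $\varepsilon$, $\lambda$, and $d$ jointly, up to a factor that grows more slowly than any iterated logarithm of $d$.
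3. Establish a mean-square guarantee for unmodified 3DVar with Lipschitz surrogate error, and show that its constant must be exponential in dimension (Theorem 3).

## 3 Related work

**Filter accuracy with the true dynamics.** Long-time accuracy for dissipative chaotic models was established by Hayden et al. [2011] and Sanz-Alonso and Stuart [2015], among others. Contraction on average appears in Oljača et al. [2018].

**Filter accuracy with surrogate dynamics.** Moodey et al. [2013] study cycled assimilation with model error. The closest results to ours are the theorem of Adrian et al. [2024] and two later extensions. Sanz-Alonso and Waniorek [2024] treat ensemble Kalman filters under a squeezing property, with a Lipschitz surrogate that is uniformly accurate on an absorbing ball. Li and Sanz-Alonso [2026] treat continuous-time nudging and obtain sample complexity bounds by controlling both the values and the derivatives of the learned model. To our knowledge, no earlier long-time accuracy theorem for surrogate filtering relies on an offline mean-square error alone.

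**Distribution shift in learned dynamics.** In imitation learning, small error on demonstrations can compound exponentially [Simchowitz et al., 2025], and injecting noise is a known remedy [Laskey et al., 2017, Block et al., 2023, Zhang et al., 2025]. We borrow the comparison of trajectory laws through relative entropy and Hellinger distance from work on diffusion models [Chen et al., 2023] and behavior cloning [Foster et al., 2024]. On its own, that comparison deteriorates with the horizon and does not limit the size of a failure. Our nested construction resolves both issues.

Overlapping restarted streams are familiar from reanalysis production [Hersbach et al., 2020], and our way of combining scales is in the spirit of Lepski [1991]. A related $\sqrt d$ obstruction occurs for random partitions of Euclidean space [Charikar et al., 1998].

## 4 Methodology

### 4.1 Setting

We estimate online a signal in $\mathbb R^{d_x}$ from observations in $\mathbb R^{d_y}$:
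$$x_t^{\rm true}=\mathcal F(x_{t-1}^{\rm true}),\qquad y_t=Hx_t^{\rm true}+\gamma\eta_t,\qquad t\ge1. \tag{1}$$
The filter has access to a surrogate $\mathcal F_s$ in place of $\mathcal F$. Both maps are measurable. For a fixed gain matrix $K$, we write
$$G=(I-KH)\mathcal F,\qquad G_s=(I-KH)\mathcal F_s,\qquad g=G_s-G.$$
Norms are Euclidean, $B(x,r)$ is a closed ball, and $u_+=\max\{u,0\}$.

### 4.2 3DVar and nested 3DVar

**3DVar.** The surrogate 3DVar filter is
$$x_t^s=G_s(x_{t-1}^s)+Ky_t. \tag{2}$$
Adrian et al. [2024] assume that
$$\sup_x\|DG(x)\|\le\lambda<1\qquad\text{and}\qquad\sup_x\|g(x)\|\le\varepsilon. \tag{3}$$
They conclude that $\limsup_t\mathbb E\|x_t^s-x_t^{\rm true}\|\le c(\gamma+\varepsilon)/(1-\lambda)$, with $c$ independent of $\gamma$, $\varepsilon$, and $\lambda$.

**Nested 3DVar.** We run copies of (2) with several levels of additive inflation. A strongly inflated copy is imprecise but is rarely derailed by the surrogate. It is used to restart and to constrain the next, more precise, copy.

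The inputs are a tolerance $\varepsilon>0$, a covariance matrix $Q\neq0$, and the quantities $\bar x,R,\lambda,\kappa$ of Assumptions 1 and 2 below. Set $n_0=\lceil1/(1-\lambda)\rceil$ and $r=\kappa n_0\varepsilon\sqrt{\operatorname{tr}Q}$. For $j\ge0$, define
$$n_j=2^jn_0,\qquad q_j=\exp\big((5/4)^j\big),\qquad\sigma_j=\varepsilon\sqrt{n_0}\,q_j,\qquad r_j=r\,q_j^{3/2}.$$
Let $J\ge0$ be the least integer with $r\,r_{J+1}\ge\kappa^2R^2$.

Each level $j\in\{0,\dots,J\}$ has two members, $z^j$ and $w^j$, both initialized at $\bar x$. We put $z^{J+1}\equiv\bar x$ and draw an independent phase $U$ uniformly from $\{0,\dots,n_J-1\}$. Cycle $t\ge1$ has three steps.

1. **Assimilate.** Replace each member $m$ of each level $j$ by $G_s(m)+Ky_t+\sigma_j\xi$, with a fresh independent $\xi\sim\mathcal N(0,Q)$.
2. **Restart.** For $j=J,\dots,0$ in this order, if $n_j$ divides $t+U$, replace $(z^j,w^j)$ by $(w^j,z^{j+1})$. Call the resulting members $z_t^j,w_t^j$.
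3. **Combine.** Put $\hat x^{J+1}=\bar x$. For $j=J,\dots,0$, let $\hat x^j$ be the point of $B(\hat x^{j+1},r_{j+1})$ nearest to $z_t^j$. Output $\hat x_t=\hat x^0$.

The number of surrogate evaluations per cycle is
$$2(J+1)=O\Big(\log\log\Big(e^e+\frac{R}{\varepsilon\sqrt{\operatorname{tr}Q}}\Big)\Big).$$

### 4.3 Data description

**Test distribution $\nu_t$.** The *reference run* is nested 3DVar with $\mathcal F$ in place of $\mathcal F_s$. It plays the role of an ensemble reanalysis, produced once with the expensive model. Choose a level $j$ with probability proportional to $2^{-j}$, and then one of its two members uniformly. We let $\nu_t$ be the law of that member of the reference run at time $t$.

This law does not depend on the surrogate. For $t\ge4n_J$, the members depend only on $(t+U)\bmod n_J$ and on the last $4n_J$ observations and perturbations. Hence, for a stationary signal, all these $\nu_t$ equal a single distribution $\nu$.

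**Error metric.** We write $\|v\|_Q=\|Q^{-1/2}v\|$ on the range of $Q$ and $\|v\|_Q=\infty$ elsewhere. The default choice of $Q$ is the orthogonal projection onto the range of $I-KH$. In that case $\|g\|_Q=\|g\|$ and $\operatorname{tr}Q=\operatorname{rank}(I-KH)$.

### 4.4 Theoretical long-time accuracy of nested 3DVar

**Assumption 1.** The data follow (1). The $\eta_t$ are i.i.d., integrable, and independent of $x_0^{\rm true}$, which may be random. For some $\bar x$ and $R$, we have $\sup_t\mathbb E\|x_t^{\rm true}-\bar x\|^2\le R^2$.

**Assumption 2.** There are constants $\lambda\in(0,1)$ and $\kappa\ge1$, and nonnegative functions $\Lambda_t$ of the true trajectory, such that
$$\|G(z)-G(x_{t-1}^{\rm true})\|\le\Lambda_t\|z-x_{t-1}^{\rm true}\|\quad\forall z,\qquad\big(\mathbb E(\Lambda_{\tau+1}\cdots\Lambda_t)^4\big)^{1/4}\le\kappa\lambda^{t-\tau}\quad\forall\,0\le\tau\le t.$$

Assumption 2 permits episodes during which the update amplifies errors.

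**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal F_s$ be any measurable map such that*
$$\int\|g\|_Q^2\,d\nu_t\le\varepsilon^2\qquad\forall t\ge4n_J. \tag{4}$$
*Then, for an absolute constant $c$, nested 3DVar satisfies*
$$\sup_{t\ge8n_J}\mathbb E\|\hat x_t-x_t^{\rm true}\|\le c\,\kappa\,\frac{\gamma\,\mathbb E\|K\eta_1\|+\sqrt{\operatorname{tr}Q}\;\varepsilon}{1-\lambda}. \tag{5}$$

The proof is in Appendix A.

With the default $Q$, the conditions (3) imply Assumption 2 with $\kappa=1$, and they imply (4). The only new hypothesis is the moment bound $R$. It affects the cost and the spin-up time but not the right-hand side of (5).

Assumption 2 also covers the squeezing property of Sanz-Alonso and Waniorek [2024], and hence their Lorenz-63 and Lorenz-96 examples. For a signal in the absorbing ball, take $K=H^{\rm T}$, work in their inner product, and precompose $\mathcal F$ with the projection onto that ball.

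Condition (4) can be checked from data. Suppose the signal is stationary, $\|g\|_Q\le b$, and (4) fails. By Chernoff's bound, the empirical loss on $n$ independent samples from $\nu$ then falls below $\varepsilon^2/2$ with probability at most $\exp(-n\varepsilon^2/(8b^2))$.

## 5 Results on optimality

### 5.1 The price of mean-square accuracy

We now ask whether another filter, or better test data, could remove the dimensional factor in (5). Let $H$ select $d_y$ coordinates, and let $K=H^{\rm T}$ and $\gamma=0$. Then $d=d_x-d_y\ge1$ coordinates are unobserved, and with the default $Q$ the bound (5) is of order $\sqrt d\,\varepsilon/(1-\lambda)$.

Let $\mathcal C$ be the class of pairs $(\mathcal F,x_0^{\rm true})$ for which $\mathcal F$ is continuous, $G$ is $\lambda$-Lipschitz, and $\sup_t\|x_t^{\rm true}\|\le R$.

A *test rule* is a Borel map assigning to each pair in $\mathcal C$ a probability measure $\nu$ on $\mathbb R^{d_x}$. Here we use the topologies of locally uniform and weak convergence. A *filter* is any function, possibly randomized, of $y_1,\dots,y_t$ and the entire map $\mathcal F_s$. Both may depend on $t,\varepsilon,\lambda$, and $R$. Define
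$$\mathcal R_t=\inf_{\text{test rules}}\ \inf_{\text{filters}}\ \sup\Big\{\mathbb E\|\hat x_t-x_t^{\rm true}\|:\ (\mathcal F,x_0^{\rm true})\in\mathcal C,\ \mathcal F_s\text{ with }\int\|g\|^2d\nu\le\varepsilon^2\Big\}.$$
Let $\log^*d$ be the number of times $\log$ must be applied to $d$ to reach a value at most one.

**Theorem 2.** *Let $\lambda\in[1/2,1)$ and $R\ge\sqrt d\,\varepsilon/(1-\lambda)$. There are an absolute constant $c>0$ and a constant $c_\lambda$ depending only on $\lambda$ such that*
$$c\,48^{-\log^*d}\,\frac{\sqrt d\,\varepsilon}{1-\lambda}\ \le\ \inf_t\mathcal R_t\ \le\ \limsup_{t\to\infty}\mathcal R_t\ \le\ c_\lambda\Big(\frac{1+\lambda}{2}\Big)^{\log^*d}\sqrt d\,\varepsilon.$$
*The lower bound holds even for smooth dynamics and stationary signals.*

The proof is in Appendix B. For fixed $\lambda$, the optimal amplification of the test error is therefore $\sqrt d\,e^{-\Theta(\log^*d)}$ as $d\to\infty$. Nested 3DVar is optimal up to a factor $O(48^{\log^*d})$, uniformly in $\varepsilon$ and $\lambda$. The slight further gain in the upper bound uses a search over all of $\mathcal C$, so it is not a practical method.

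Testing only at true states is insufficient for every filter. If $\mathcal F\equiv a$ with $Ha=0$, then the identity map is exact at the true state $a$, yet neither it nor the observations reveal $a$.

### 5.2 Accuracy and divergence of unmodified 3DVar

The filter (2) also admits a mean-square guarantee if the surrogate error is Lipschitz. The Lipschitz constant need not be small, so $G_s$ need not be a contraction.

**Theorem 3.** *Let $\varepsilon>0$ and $L\ge4(1-\lambda)$.*

*(a) Suppose Assumptions 1 and 2 hold with $\Lambda_t\equiv\lambda$, and set $M=(12L/(1-\lambda))^{d_x/2}$. Let $\tilde\nu_t$ be the law of a uniform point in $B\big(x_t^{\rm true},\,6\cdot2^jM\varepsilon/(1-\lambda)\big)$, where $j\ge0$ is drawn with probability $2^{-j-1}$. If $g$ is $L$-Lipschitz and $\sup_t\int\|g\|^2d\tilde\nu_t\le\varepsilon^2$, then from any integrable initialization the filter (2) satisfies*
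$$\limsup_{t\to\infty}\mathbb E\|x_t^s-x_t^{\rm true}\|\le\frac{2\gamma\,\mathbb E\|K\eta_1\|+34M\varepsilon}{1-\lambda}.$$

*(b) Take $H,K,\gamma$ as in Section 5.1, with $d\ge2$. Let $\mathcal F=\lambda(I-KH)$ and $x_0^s=x_0^{\rm true}=0$. For every probability measure $\nu$, there is a surrogate with $L$-Lipschitz $g$ and $\int\|g\|^2d\nu\le\varepsilon^2$ for which the filter (2) satisfies*
$$\lim_{t\to\infty}\|x_t^s-x_t^{\rm true}\|=\frac{\varepsilon}{2(1-\lambda)}\Big(\frac{L}{4(1-\lambda)}\Big)^{(d-1)/2}.$$

The proof is in Appendix C. Letting $L\to\infty$ in (b) shows that no test distribution makes Theorem 1 true for the filter (2). Some change to the algorithm is therefore necessary.

## 6 Conclusions

A mean-square error measured offline is enough to guarantee accurate filtering for all time, at the rate previously known under uniform accuracy. Inflation and nested restarts reduce the dimensional factor from exponential to $\sqrt d$, and no filter can do substantially better.

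The guarantee requires test data from an inflated run of the true model, so it does not certify a surrogate validated only on an existing reanalysis. We have not optimized the absolute constants or tested the method numerically. Choosing $Q$ to match the structure of forecast errors is a natural next step, since (5) involves $\operatorname{tr}Q$ and no explicit dimension.

## Appendix A. Proof of Theorem 1

In the appendices we write $x_t=x_t^{\rm true}$, and auxiliary notation is local to each proof. The letter $c$ stands for absolute constants whose values may differ between occurrences.

We use the following standard inequalities for probability densities $p,p'$ with relative entropy $\mathrm{KL}=\int p\log(p/p')$ [Tsybakov, 2009, Section 2.4]:
$$\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL},\qquad\int\min\{p,p'\}\ge\max\Big\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\Big\}. \tag{6}$$

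*Proof.* Fix $t\ge8n_J$. The radii grow at least geometrically, since $r_{j+1}/r_j\ge e^{3/8}$. Define the truncated errors
$$\Phi_j^s=\min\big\{(\|z_t^j-x_t\|-r_j)_+,\ 2r_{j+1}\big\},$$
and let $\Phi_j^o$ be the same quantities for the reference run. We (a) bound the output error by the $\Phi_j^s$, (b) compare these with the $\Phi_j^o$, and (c) estimate the $\Phi_j^o$.

**(a) Error of the combined estimate.**

Let $D_j=(\|\hat x^j-x_t\|-r_j)_+$, and let $\Pi$ be the projection onto $B(\hat x^{j+1},r_{j+1})$. Then $\|\Pi x_t-x_t\|=D_{j+1}$. The map $\Pi$ is nonexpansive and its range has diameter $2r_{j+1}$, so
$$\|\hat x^j-x_t\|\le\|\Pi z_t^j-\Pi x_t\|+D_{j+1}\le\min\{\|z_t^j-x_t\|,2r_{j+1}\}+D_{j+1}.$$
Thus $D_j\le\Phi_j^s+D_{j+1}$. By Assumption 1 and the choice of $J$, we have $\mathbb ED_{J+1}\le R^2/r_{J+1}\le r$. Summing over levels gives
$$\mathbb E\|\hat x_t-x_t\|\le r_0+r+\sum_{j=0}^J\mathbb E\Phi_j^s. \tag{7}$$

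**(b) Comparison of the surrogate run with the reference run.**

Fix $j$, and trace $z_t^j$ backward through the restarts. It is the endpoint of a path $\zeta_{t_j},\dots,\zeta_t$ with $\zeta_{t_j}=\bar x$. This path visits levels $J,J-1,\dots,j$ in turn, and takes between $n_i$ and $2n_i-1$ steps at level $i$.

Let $i(\tau)$ be the level of the step that produces $\zeta_\tau$. For given $j$ and $t$, both $t_j$ and $i(\cdot)$ are determined by $U$. They satisfy
$$t-t_j\ge n_J,\qquad t-\tau<4n_{i(\tau)},\qquad t-\tau\ge n_{i(\tau)}/2\ \text{ if }i(\tau)>j. \tag{8}$$

Let $\mathcal G$ be generated by the signal, the observation noise, and $U$. Given $\mathcal G$, the path is a Markov chain with transitions $\mathcal N(G_s(\zeta_{\tau-1})+Ky_\tau,\sigma_{i(\tau)}^2Q)$. The corresponding reference path $\zeta^o$ has $G$ in place of $G_s$.

Let $p^o$ and $p^s$ be densities of the two conditional path laws with respect to a common measure. The chain rule gives their relative entropy:
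$$\mathrm{KL}_j=\int p^o\log\frac{p^o}{p^s}=\sum_{\tau=t_j+1}^t\frac{\mathbb E\big[\|g(\zeta_{\tau-1}^o)\|_Q^2\mid\mathcal G\big]}{2\sigma_{i(\tau)}^2}.$$
Here the surrogate error is evaluated only along the reference run. Since $p^s\le2p^o+2(\sqrt{p^s}-\sqrt{p^o})^2$ and the truncated errors lie in $[0,2r_{j+1}]$, (6) yields
$$\mathbb E\Phi_j^s\le2\,\mathbb E\Phi_j^o+4r_{j+1}\,\mathbb E\,\mathrm{KL}_j.$$

Each member of level $i$ has weight at least $2^{-i-2}$ in the test distribution. By (4), at any time from $4n_J$ onward, the sum of $\mathbb E\|g\|_Q^2$ over the two reference members of level $i$ is at most $2^{i+2}\varepsilon^2$. By (8), a step at level $i$ starts from one of these members at a time in $[t-4n_i,t-1]$. Therefore
$$\mathbb E\,\mathrm{KL}_j\le\sum_{i=j}^J\frac{4n_i\,2^{i+2}\varepsilon^2}{2\sigma_i^2}=8\sum_{i=j}^J4^iq_i^{-2}.$$
We also have $\sum_{j\le i}r_{j+1}\le c\,r_{i+1}=c\,r\,q_i^{15/8}$. Exchanging the order of summation gives
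$$\sum_{j=0}^J\mathbb E\Phi_j^s\le2\sum_{j=0}^J\mathbb E\Phi_j^o+c\,r\sum_{i\ge0}4^iq_i^{-1/8}\le2\sum_{j=0}^J\mathbb E\Phi_j^o+c\,r. \tag{9}$$
Assumption 2 has not been used so far.

**(c) Error of the reference run.**

Along the reference path,
$$\zeta_\tau^o-x_\tau=G(\zeta_{\tau-1}^o)-G(x_{\tau-1})+\gamma K\eta_\tau+\sigma_{i(\tau)}\xi_\tau.$$
For a fixed vector $v$ and $\xi\sim\mathcal N(0,Q)$, expanding the fourth power gives
$$\mathbb E\|v+\sigma\xi\|^4\le\|v\|^4+6\|v\|^2\sigma^2\operatorname{tr}Q+3\sigma^4(\operatorname{tr}Q)^2\le(\|v\|^2+3\sigma^2\operatorname{tr}Q)^2.$$
Set $N_\tau=\mathbb E[\|\zeta_\tau^o-x_\tau\|^4\mid\mathcal G]^{1/4}$. Minkowski's inequality and Assumption 2 imply
$$N_\tau^2\le(\Lambda_\tau N_{\tau-1}+\gamma\|K\eta_\tau\|)^2+3\sigma_{i(\tau)}^2\operatorname{tr}Q.$$

Write $\Lambda_{\tau,t}=\Lambda_{\tau+1}\cdots\Lambda_t$. We iterate using $\sqrt{(a+b)^2+h^2}\le a+\sqrt{b^2+h^2}$ for $a,b\ge0$. This gives $N_t\le A+B_j$, where
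$$A=\gamma\sum_{\tau=1}^t\Lambda_{\tau,t}\|K\eta_\tau\|+\sum_{i=0}^J\Lambda_{t_i,t}\|x_{t_i}-\bar x\|,\qquad B_j^2=3\operatorname{tr}Q\sum_{\tau=t_j+1}^t\Lambda_{\tau,t}^2\sigma_{i(\tau)}^2.$$
The term $A$ includes the initial errors of all levels, so it does not depend on $j$.

Note that $\lambda^{n_i}\le e^{-2^i}$ and $\kappa R\le r_{J+1}$. Independence, the Cauchy–Schwarz inequality, and (8) give
$$\mathbb EA\le\frac{\kappa\gamma\,\mathbb E\|K\eta_1\|}{1-\lambda}+(J+1)e^{-2^J}r\,q_{J+1}^{3/2}\le\frac{\kappa\gamma\,\mathbb E\|K\eta_1\|}{1-\lambda}+c\,r. \tag{10}$$
For $B_j$, we apply Minkowski's inequality conditionally on $U$. Then (8) and $\sum_{m\ge0}\lambda^{2m}\le n_0$ give
$$(\mathbb EB_j^4)^{1/2}\le3\kappa^2n_0\operatorname{tr}Q\,\Big(\sigma_j^2+\sum_{i>j}e^{-2^i}\sigma_i^2\Big)\le c\,r^2q_j^2. \tag{11}$$

For $u\ge0$ we have $(u-r_j)_+\le\min\{u,u^4/r_j^3\}$. Since $N_t\le2\max\{A,B_j\}$, it follows that
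$$\mathbb E[\Phi_j^o\mid\mathcal G]\le\min\Big\{2r_{j+1},\ 2A,\ \frac{16A^4}{r_j^3}\Big\}+\frac{16B_j^4}{r_j^3}.$$
The minima sum over $j$ to at most $cA$. To see this, use the first entry when $r_{j+1}\le A$ and the third when $r_j\ge A$; both sums are dominated by geometric series. At most one level remains, and for it we use the second entry.

By (11), the last term has expectation at most $c\,r\,q_j^{-1/2}$, which is summable. Hence
$$\sum_{j=0}^J\mathbb E\Phi_j^o\le c\,(\mathbb EA+r). \tag{12}$$

**Combining (a), (b), and (c).**

Inequalities (7), (9), (10), and (12) bound $\mathbb E\|\hat x_t-x_t\|$ by $c\,r+c\,\kappa\gamma\,\mathbb E\|K\eta_1\|/(1-\lambda)$. Since $n_0\le2/(1-\lambda)$, this is (5). ∎

## Appendix B. Proof of Theorem 2

Let $E_0=1$ and $E_{k+1}=e^{E_k}$, so that $\log^*d$ is the least $k$ with $d\le E_k$.

### B.1 Lower bound

*Proof.* Fix a test rule. We construct two systems with distant equilibria and one surrogate that passes both of their tests. A small discrepancy between the systems makes their test distributions overlap little on a certain ball. This hides a much larger discrepancy inside that ball, and we repeat the argument at most $\log^*d$ times.

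**(a) Reduction to two contractions.**

Let $\beta=2(1-\lambda)\le1$. With the observed coordinates written first, associate with each $f:\mathbb R^d\to\mathbb R^d$ the map
$$\mathcal F_f(v,z)=\big(0,\ (1-\beta)z+\beta f(z)\big).$$
If $f$ is $1/2$-Lipschitz with fixed point $z_f\in B(0,R)$, then $(\mathcal F_f,(0,z_f))\in\mathcal C$. Its signal is constant and its observations vanish. Let $\nu_f$ be the $z$-marginal of its test distribution.

Write $\nu_f\wedge\nu_{f'}$ for the minimum of two measures. Suppose that two such maps satisfy
$$\beta^2\int\|f-f'\|^2\,d(\nu_f\wedge\nu_{f'})\le\varepsilon^2. \tag{13}$$
Take densities with respect to $\nu_f+\nu_{f'}$. Put $f_s=f$ where the density of $\nu_f$ is the larger, and $f_s=f'$ elsewhere. By (13), the surrogate $\mathcal F_{f_s}$ passes both tests. Every filter receives identical inputs in the two cases, so its expected error is at least $\|z_f-z_{f'}\|/2$ in one of them.

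Set $\delta=\varepsilon/(C_0\beta)$, where $C_0\ge1$ is an absolute constant chosen below. If $d\le40000$, the constant maps $\pm\delta e_1/2$ prove the claim. We assume from now on that $d>40000$.

**(b) A family of nested contractions.**

Define
$$R_i=48^{-i}\,\frac{\delta\sqrt{d-1}}{40},\qquad q_0=1,\qquad q_{i+1}=5^{q_i},\qquad h_i=\delta q_i.$$
Then $h_0\le R_0/5$. Also $h_{i+1}\ge5h_i$, so that $\sum_{l<i}h_l\le h_i/4$. Let $k\ge0$ be the last index with $h_k\le R_k/5$. Since $E_k\le q_k\le d$, we have $k\le\log^*d$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\psi'|\le2$. For $a=(a_0,\dots,a_{k+1})$ with $\|a_i\|=12R_i$, put $b_i=a_0+\dots+a_i$ and
$$f_a(z)=a_0+\sum_{i=0}^k\psi\big(\|z-b_i\|/R_i\big)\,a_{i+1}.$$
The Jacobian of term $i$ has norm at most $1/2$ and vanishes outside the shell $R_i<\|z-b_i\|<2R_i$. These shells are disjoint, because $B(b_{i+1},2R_{i+1})\subset B(b_i,R_i)$. Hence $f_a$ is smooth and $1/2$-Lipschitz.

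All cutoffs equal one at $b_{k+1}$, which is therefore the fixed point. Moreover, $\|b_{k+1}\|\le13R_0\le R$. We write $\nu_a=\nu_{f_a}$.

**(c) A random pair.**

Draw the pairs $(a_i,a_i')$ independently over $i$. For $i\le k$, take a uniformly rotated pair of points at distance $h_i$ on the sphere of radius $12R_i$. For $i=k+1$, take $a_{k+1}$ uniform on its sphere and $a_{k+1}'=-a_{k+1}$. The pair $(a,a')$ is exchangeable.

For $i\le k$ we have $\|b_i-b_i'\|\le5h_i/4\le R_i/4$. In particular,
$$\|b_{k+1}-b_{k+1}'\|\ge24R_{k+1}-R_k/4=R_k/4. \tag{14}$$

Term $i$ of $f_a-f_{a'}$ vanishes outside $S_i=B(b_i,3R_i)\cap B(b_i',3R_i)$. Its norm is at most
$$\|a_{i+1}-a_{i+1}'\|+\tfrac12\|b_i-b_i'\|\le121\,h_{i+1},$$
where for $i=k$ we used $R_{k+1}<5h_{k+1}$. Since the $h_i$ grow at least geometrically,
$$\|f_a-f_{a'}\|^2\le c\,\delta^2\Big(1+\sum_{i=0}^kq_{i+1}^2\mathbf 1_{S_i}\Big). \tag{15}$$

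**(d) Overlap of the test distributions.**

For $i\le k$, let $T_i(z)=\langle z-(b_i+b_i')/2,\ a_i-a_i'\rangle$. Then
$$(\nu_a\wedge\nu_{a'})(S_i)\le O_i:=\nu_a(S_i\cap\{T_i\le0\})+\nu_{a'}(S_i\cap\{T_i\ge0\}).$$
By exchangeability, the two terms of $O_i$ have the same expectation.

To bound the first term, condition on $a$, which fixes $\nu_a$. The component of $a_i-a_i'$ along $a_i$ has length $h_i^2/(24R_i)$. The remaining component is $h\omega$, where $0\le h\le h_i$ and $\omega$ is uniform on the unit sphere of $a_i^\perp$. Also $\langle b_i-b_i',a_i-a_i'\rangle\ge3h_i^2/4$. Thus, for each $z\in B(b_i,3R_i)$,
$$T_i(z)\ge\tfrac38h_i^2-\tfrac18h_i^2+h\langle z-b_i,\omega\rangle.$$
So $T_i(z)\le0$ forces $\langle z-b_i,\omega\rangle\le-h_i/4$.

A coordinate of a uniform unit vector in $\mathbb R^n$ is at least $u>0$ with probability at most $e^{-nu^2/2}$ [Ball, 1997, Lemma 2.2]. Integrating over $z$ with respect to $\nu_a$ gives
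$$\mathbb EO_i\le2\exp\Big(-\frac{(d-1)h_i^2}{288R_i^2}\Big)\le2e^{-5q_i}.$$

**Combining (a)–(d).**

We have $\sum_iq_{i+1}^2\,\mathbb EO_i\le2\sum_i(25e^{-5})^{q_i}<1$. Some realization therefore satisfies $\sum_iq_{i+1}^2O_i\le1$. For this realization, (15) gives
$$\int\|f_a-f_{a'}\|^2\,d(\nu_a\wedge\nu_{a'})\le c\,\delta^2,$$
with $c$ independent of $C_0$. Choosing $C_0^2\ge c$ ensures (13). By (14), every filter has worst-case error at least $R_k/8$. Since $k\le\log^*d$, this is the claimed bound. ∎

### B.2 Upper bound

*Proof.* Put $\rho=(1+\lambda)/2\ge3/4$ and $k=(\log^*d-4)_+$. Fix $t>k$ and let $t_*=t-k$.

**(a) The test rule and the filter.**

For $1\le\tau\le t$, define weights $p_\tau=p\,\rho^{|\tau-t_*|}$ summing to one, so that $p\ge(1-\rho)/2$. Set
$$\sigma_\tau=\sigma\rho^{\tau-t_*},\qquad\sigma=\frac{2\varepsilon}{\sqrt p\,(1-\sqrt\rho)}\le c_\lambda\varepsilon.$$
For a pair in $\mathcal C$, consider the chain
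$$\zeta_0=0,\qquad\zeta_\tau=G(\zeta_{\tau-1})+Ky_\tau+\sigma_\tau\xi_\tau,$$
with independent $\xi_\tau\sim\mathcal N(0,I-KH)$. The test distribution is $\nu=\sum_\tau p_\tau\,\mathrm{Law}(\zeta_{\tau-1})$.

The filter selects any pair in $\mathcal C$ that reproduces $y_1,\dots,y_t$ and whose test is passed by $\mathcal F_s$. Such a pair exists because the true pair qualifies. The filter returns the state $x_t'$ of the selected pair. We write $G'$ and $\zeta'$ for its update and its chain.

**(b) Coupling the two chains.**

As long as $\zeta$ and $\zeta'$ agree, couple their next steps maximally. Let $\mathcal A_\tau$ be the event that they agree through time $\tau$, and let $m_\tau=\mathbb P(\mathcal A_\tau)$. Since the surrogate passes both tests,
$$\mathbb E\big[\|(G-G')(\zeta_{\tau-1})\|^2\mathbf 1_{\mathcal A_{\tau-1}}\big]\le4\varepsilon^2/p_\tau.$$
The two overlap bounds in (6), together with the Cauchy–Schwarz and Jensen inequalities, give
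$$m_\tau\ge m_{\tau-1}-\frac{\varepsilon}{\sigma_\tau\sqrt{p_\tau}},\qquad m_\tau\ge\frac{m_{\tau-1}}2\exp\Big(-\frac{2\varepsilon^2}{p_\tau\sigma_\tau^2m_{\tau-1}}\Big).$$

Summing the first inequality over $\tau\le t_*$ yields $m_{t_*}\ge1/2$.

For $\tau=t_*+j$, we have $2\varepsilon^2/(p_\tau\sigma_\tau^2)\le\rho^{-3j}/2\le3^j/2$. Set $v_j=3^{j+2}/m_{t_*+j}\ge9$. The second inequality gives
$$v_j\le6v_{j-1}e^{v_{j-1}/6}\le e^{v_{j-1}},\qquad v_0\le18\le E_3.$$
If $k\ge1$, then $v_k\le E_{k+3}<d$. So for every $k\ge0$ we have $m_t\ge1/(2d)$.

**(c) Distance between the two signals.**

By contraction, $\|\zeta_t-x_t\|\le\lambda^tR+W$, where $W=\sum_\tau\lambda^{t-\tau}\sigma_\tau\|\xi_\tau\|$. Let
$$S=\sum_\tau\lambda^{t-\tau}\sigma_\tau\le\frac{\sigma\rho^k}{1-\lambda/\rho}.$$
We have $\mathbb E\|\xi_\tau\|\le\sqrt d$, and $\operatorname{Var}\|\xi_\tau\|\le1$ by the Gaussian Poincaré inequality. Chebyshev's inequality then gives $\mathbb P(W>4S\sqrt d)\le1/(9d)$. The same holds for the primed chain.

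Since $m_t>2/(9d)$, with positive probability both bounds hold and $\zeta_t=\zeta_t'$. The deterministic states $x_t$ and $x_t'$ must therefore satisfy
$$\|x_t-x_t'\|\le2\lambda^tR+8S\sqrt d\le2\lambda^tR+c_\lambda\,\rho^{\log^*d}\sqrt d\,\varepsilon,$$
after enlarging $c_\lambda$. Letting $t\to\infty$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

*Proof.* **(a) Accuracy.**

Put $\theta=(1-\lambda)/2$ and $h_j=2^jM\varepsilon$. Let $a_j(x)$ be the average of $\|g\|^2$ over $B(x,3h_j/\theta)$. We claim that, for all $x$ and $z$,
$$\|g(z)\|\le\theta\|z-x\|+h_0+8M^2\sum_{j\ge0}\frac{a_j(x)}{h_j}. \tag{16}$$

We may assume that $\|g(z)\|>\max\{\theta\|z-x\|,h_0\}$. Choose $j$ with $h_j<\|g(z)\|\le2h_j$. Then $\|z-x\|<2h_j/\theta$, and $\|g\|\ge h_j/2$ on $B(z,h_j/(2L))$. This ball lies in $B(x,3h_j/\theta)$ and occupies a fraction $(\theta/(6L))^{d_x}=M^{-2}$ of its volume. Hence $a_j(x)\ge h_j^2/(4M^2)$, so that $\|g(z)\|\le2h_j\le8M^2a_j(x)/h_j$. This proves (16).

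By the definition of $\tilde\nu_t$, we have $\sum_j2^{-j}\,\mathbb Ea_j(x_t)\le2\varepsilon^2$. The error of the filter (2) obeys
$$x_t^s-x_t=G(x_{t-1}^s)-G(x_{t-1})+g(x_{t-1}^s)+\gamma K\eta_t.$$
Applying (16) with $x=x_{t-1}$ and $z=x_{t-1}^s$ gives
$$\mathbb E\|x_t^s-x_t\|\le(\lambda+\theta)\,\mathbb E\|x_{t-1}^s-x_{t-1}\|+17M\varepsilon+\gamma\,\mathbb E\|K\eta_1\|.$$
The result follows by iteration, since $1-\lambda-\theta=(1-\lambda)/2$.

**(b) Divergence.**

We work in the unobserved coordinates $z\in\mathbb R^d$ and replace $\nu$ by its marginal. Put $\alpha=4(1-\lambda)/L\le1$ and $h=\tfrac\varepsilon2\alpha^{-(d-1)/2}$. For a unit vector $u$, write $z^\perp=z-\langle z,u\rangle u$. Let $\mathcal F_s=\mathcal F+g$, where
$$g(z)=\Big(\min\big\{\tfrac\varepsilon2+2(1-\lambda)\langle z,u\rangle,\ h\big\}-\tfrac L2\|z^\perp\|\Big)_+u.$$
This map is $L$-Lipschitz and bounded by $h$. Its norm exceeds $\varepsilon/2$ only in the cone $\|z^\perp\|<\alpha\langle z,u\rangle$.

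A spherical cap of angular radius $\vartheta\le\pi/2$ lies in a ball of radius $\sin\vartheta$. By monotonicity of surface area for convex bodies, its normalized area is at most $\sin^{d-1}\vartheta$. So for uniform $u$, any fixed $z$ lies in the cone with probability at most $\alpha^{d-1}$. Consequently, for some $u$,
$$\int\|g\|^2d\nu\le\varepsilon^2/4+h^2\alpha^{d-1}\le\varepsilon^2.$$

The signal stays at zero. The filter equals $s_tu$, where $s_0=0$ and
$$s_t=\min\big\{(2-\lambda)s_{t-1}+\varepsilon/2,\ \lambda s_{t-1}+h\big\}.$$
This sequence increases to the only nonnegative fixed point of the recursion, $h/(1-\lambda)$, which is the stated limit. ∎
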